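# A Short Proof of KL-Regret Bounds under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Wang, Gu and Wang (2026) bound the regret of optimistic Gibbs policies in misspecified KL-regularized contextual bandits and episodic reinforcement learning (RL). We give one short proof for both settings. Its core is a telescoping identity followed by two scalar inequalities. It uses no property of the optimal policy and saves a factor of the horizon.

One correction is unavoidable. The original paper treats two complexity measures as equivalent, although their ratio can be as large as the localization parameter. We prove its bounds for the measure that its proof controls. For the measure printed in its statements, we show that no algorithm satisfies the bounds, and we prove corrected ones.

## 1 Introduction

This paper concerns online learning with a KL penalty toward a reference policy, an objective common in language-model post-training. The learner fits rewards or Bellman targets in a function class that represents them only up to a uniform error $\zeta$.

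For $\zeta=0$, Zhao et al. (2025) showed that optimism gives logarithmic regret. Hong et al. (2026), cited below as [HWGW], treat $\zeta>0$. They state a bandit bound (Theorem 5.1), a modular RL bound (Theorem 5.3) and an RL bound for their algorithm (Corollary 5.4).

Their proof has twenty-one lemmas. It writes the regret as a sum of KL divergences to the optimal policy, and bounds each divergence by a squared $Q$-gap by interpolating between Gibbs policies. It then converts $Q$-gaps to Bellman residuals by backward induction.

Can one pass from regret to Bellman residuals directly? We show that one can.

- **A direct reduction.** If the Bellman residuals are nonnegative, the suboptimality of the Gibbs policy is at most $\eta/2$ times the on-policy second moment of their sum (Lemma B.1). The rest of the proof is the usual least-squares calculation and two uses of Markov's inequality.

- **Stronger bounds.** Let $D$ be the worst-case sum of squared confidence widths. For the algorithm and parameters analyzed in the appendix of [HWGW], we prove regret at most $16\eta H(\beta^2D+HT\zeta^2)$. The original prefactor is $\eta H^2$. Bandits are the case $H=1$.

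- **A necessary correction.** The printed bounds have an eluder coefficient $d$ in place of $D$. In that literal form, Theorem 5.1 and Corollary 5.4 of [HWGW] are false (Proposition 5.2). In a bound in terms of $d$, the term $T\zeta^2$ must be multiplied by $d$. The same short proof gives this corrected bound.

## 2 Related Work

**Optimism with KL regularization.** The reduction from regret to squared bonuses is due to Zhao et al. (2025). They use a mean-value and monotonicity argument for bandits, and a stepwise policy decomposition that costs $H^2$ for MDPs. [HWGW] follow a similar route. Pedramfar and Ravanbakhsh (2026) obtain the constant $\eta/2$ for expected bandit regret in terms of squared confidence widths, without transition dynamics.

**Arguments on trajectories.** The result closest to Lemma B.1 is the path-space pessimism lemma of Liu (2026b) for offline discounted MDPs. The single squared sum along a path and the function $x-1+e^{-x}$ already appear there. That lemma concerns pessimistic scores and takes expectations under the optimal policy. Its proof combines the path-KL formula for suboptimality with the Donsker–Varadhan inequality. Online regret requires expectations under the learner's own policy, and in that case the optimal policy can be removed from the argument. Liu (2026a) also treats the KL divergence between two Gibbs distributions at one state as a log-moment generating function.

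Our telescoping identity is a form of potential-based shaping (Ng et al., 1999); Xie et al. (2024) use a related KL-regularized decomposition. The two scalar inequalities come from the analysis of exponential weights (see Bubeck and Cesa-Bianchi, 2012).

**Regression and misspecification.** Our confidence step is the standard one of Russo and Van Roy (2013), with misspecification and recomputed labels handled as in [HWGW]. We claim no novelty for it. The counterexample adapts the needle-in-a-haystack argument of Du et al. (2020) and Lattimore et al. (2020). It uses the polynomial features of DeVore (2007) and the determinant argument of Abbasi-Yadkori et al. (2011).

## 3 Preliminaries

### 3.1 KL-Regularized Contextual Bandits

In each of $T$ rounds the learner sees a context $s\sim\rho$, draws $a\sim\pi_t(\cdot\mid s)$, and observes a noisy reward with mean $r(s,a)\in[0,1]$. It has a finite class $\mathcal R$ of $[0,1]$-valued functions with $\min_{f\in\mathcal R}\|f-r\|_\infty\le\zeta$. The noise, objective and regret are those of the next model with $H=1$.

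### 3.2 KL-Regularized RL

An episode starts at $s_1\sim\rho$ and has $H$ stages, with transition kernels $P_h$ and mean rewards $r_h\in[0,1]$. Reward noise is centered and $1$-sub-Gaussian given the history and the current action. Write $z_h=(s_h,a_h)$ and $B_h=H-h+1$. All functions are measurable.

For $\eta>0$ and reference policies $\pi_{\mathrm{ref},h}$, define
$$
J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r_h(z_h)-\frac1\eta\log\frac{d\pi_h}{d\pi_{\mathrm{ref},h}}(a_h\mid s_h)\Big],
\qquad
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sup_\mu J(\mu)-J(\pi_t)\Big).
$$
An infinite KL penalty gives $J=-\infty$.

Bounded scores $Q_1,\dots,Q_H$ determine soft values and a Gibbs policy by
$$
V_h(s)=\frac1\eta\log\mathbb E_{a\sim\pi_{\mathrm{ref},h}(\cdot\mid s)}e^{\eta Q_h(s,a)},
\qquad
\frac{d\pi_h}{d\pi_{\mathrm{ref},h}}(a\mid s)=e^{\eta(Q_h(s,a)-V_h(s))},
\tag{1}
$$
with $V_{H+1}=0$. Their *Bellman residuals* are $e_h=Q_h-r_h-P_hV_{h+1}$. At stage $h$ the learner has a finite class $\mathcal R_h$ of $[0,B_h]$-valued functions.

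## 4 Algorithms

**Definition 4.1 (Uncertainty and complexity).** Fix $\lambda>0$. Given stage-$h$ data points $z_1,\dots,z_{t-1}$, put $\|f\|_t^2=\sum_{i<t}f(z_i)^2$. Define the *width* and the *ratio* by
$$
W_{t,h}(z)=\max_{\substack{f,g\in\mathcal R_h\\ \|f-g\|_t^2\le\lambda}}|f(z)-g(z)|,
\qquad
U_{t,h}(z)=\max_{f,g\in\mathcal R_h}\frac{|f(z)-g(z)|}{\sqrt{\lambda+\|f-g\|_t^2}}.
$$
The corresponding complexities are
$$
D=\sum_{h=1}^H\sup_{z_1,\dots,z_T}\sum_{t=1}^TW_{t,h}(z_t)^2,
\qquad
d=\sum_{h=1}^H\sup_{z_1,\dots,z_T}\sum_{t=1}^T\min\{1,U_{t,h}(z_t)^2\}.
$$

A pair admissible for $W$ has denominator at most $\sqrt{2\lambda}$ in $U$, and $W\le H$. So when $2\lambda\ge H^2$,
$$
W_{t,h}\le\sqrt{2\lambda}\,\min\{1,U_{t,h}\},\qquad D\le2\lambda d.
\tag{2}
$$

The main text of [HWGW] uses $U$ and $d$. Their appendix analyzes the bonus built from $W$, and asserts in Lemmas B.6 and B.15 that the squared widths sum to $O(d)$. This step loses a factor $\lambda$. For example, if $H=1$, $\lambda=T$ and the class consists of the constants $0$ and $1$, then $D=T$ and $d\le1$. We therefore keep the two measures apart and analyze both bonuses.

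**Algorithm 1** (MR-KL-LSVI of [HWGW]; MR-KL-UCB when $H=1$). Choose $u=W$ or $u=U$. In episode $t$, set $\widetilde V_{t,H+1}=0$. For $h=H,\dots,1$:

1. Let $\widehat Q_{t,h}$ minimize $\sum_{i<t}\big(f(z_{i,h})-r_{i,h}-\widetilde V_{t,h+1}(s_{i,h+1})\big)^2$ over $f\in\mathcal R_h$, where $r_{i,h}$ is the observed reward.
2. Set $b_{t,h}=\min\{B_h,\ \beta u_{t,h}+\zeta\}$ and $\widetilde Q_{t,h}=\min\{B_h,\ \widehat Q_{t,h}+b_{t,h}\}$.
3. Obtain $\widetilde V_{t,h}$ and $\pi_{t,h}$ from $\widetilde Q_{t,h}$ by (1).

Then play $\pi_t$ for one episode.

**Assumption 4.2 (as in [HWGW]).** For all $t,h$,
$$
\min_{f\in\mathcal R_h}\|f-r_h-P_h\widetilde V_{t,h+1}\|_\infty\le\zeta .
$$
Moreover, $\widetilde V_{t,h+1}$ lies in a fixed finite class $\mathcal V_{h+1}$ of $[0,B_{h+1}]$-valued functions, with $\mathcal V_{H+1}=\{0\}$.

For bandits this is just the condition in Section 3.1. Given $\delta\in(0,1)$, put
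$$
\Lambda=\max_h\log\frac{2TH|\mathcal R_h||\mathcal V_{h+1}|}{\delta}.
$$

## 5 Analysis

Complete proofs are in Appendix B.

### 5.1 KL-Regularized Contextual Bandits

**Theorem 5.1 (Bandit regret).** *Let $H=1$, so that $\Lambda=\log(2T|\mathcal R|/\delta)$, and let $\lambda\ge16\Lambda+8T\zeta^2$. With probability at least $1-\delta$, Algorithm 1 satisfies:*

*(a) if $u=W$ and $\beta\ge1$, then $\mathrm{Reg}(T)\le16\eta(\beta^2D+T\zeta^2)$;*

*(b) if $u=U$ and $\beta\ge\sqrt{2\lambda}$, then $\mathrm{Reg}(T)\le24\eta(\beta^2d+T\zeta^2)$.*

The parameters in the appendix of [HWGW] meet the conditions of (a) and have $\beta^2=\Theta(\Lambda)$. So (a) is their bound $O(\eta[\log(|\mathcal R|T/\delta)\,D+T\zeta^2])$, with the complexity read as $D$.

With the smallest admissible $\lambda$ and $\beta$, part (b) gives
$$
\mathrm{Reg}(T)=O\big(\eta[\Lambda d+(1+d)\,T\zeta^2]\big).
\tag{3}
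$$
The printed theorem has $1$ in place of $1+d$. The next result rules that out.

**Proposition 5.2 (The printed bound is unattainable).** *Let $q\ge3$ be prime, $T=\lfloor q^3/4\rfloor$ and $\eta=12\log q$. There are a reference policy and a class $\mathcal R$ of size $q^3$ such that:*

- *$d\le2q^2\log(1+q)$ for every $\lambda\ge1$;*
- *for every learner, some noiseless bandit with misspecification $\zeta=2/q$ has $\mathbb P(\mathrm{Reg}(T)\ge T/2)\ge1/2$.*

**Remark 5.3.** On these instances, with $\delta=1/4$,
$$
\eta[\Lambda d+T\zeta^2]=O(T^{2/3}\log^3T).
$$
Thus Theorem 5.1 of [HWGW], read with $d$ and a universal constant, fails by a polynomial factor however the algorithm is tuned. So does their Corollary 5.4, at $H=1$. The bound (3) is $O(T\log^2T)$ here, so it is tight on these instances up to logarithmic factors.

### 5.2 KL-Regularized RL

**Theorem 5.4 (Modular regret bound).** *Suppose that before each episode a learner chooses bounded scores $\widetilde Q_{t,h}$ and bonuses $b_{t,h}$, and then plays the Gibbs policy of the scores. Let $M$ be a constant such that $\sum_h\|b_{t,h}\|_\infty^2\le M$ always holds. Let $\mathcal E$ be an event on which the Bellman residuals $e_{t,h}$ and the bonuses satisfy*
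$$
0\le e_{t,h}\le2b_{t,h}\ \text{ pointwise for all }t,h,
\qquad
\sum_{t,h}b_{t,h}(z_{t,h})^2\le G.
\tag{4}
$$
*Then for every $\delta'\in(0,1)$, on $\mathcal E$ outside an event of probability at most $\delta'$,*
$$
\mathrm{Reg}(T)\le4\eta H\big(G+M\min\{T,\log(1/\delta')\}\big).
$$

**Corollary 5.5 (RL regret).** *Let Assumption 4.2 hold and let $\lambda\ge16H^2\Lambda+8T\zeta^2$. With probability at least $1-\delta$, Algorithm 1 satisfies:*

*(a) if $u=W$ and $\beta\ge1$, then $\mathrm{Reg}(T)\le16\eta H(\beta^2D+HT\zeta^2)$;*

*(b) if $u=U$ and $\beta\ge\sqrt{2\lambda}$, then $\mathrm{Reg}(T)\le24\eta H(\beta^2d+HT\zeta^2)$.*

**Proof sketch.** Let $S$ be the sum of the Bellman residuals along a trajectory. The value of any policy equals the learner's predicted value, minus the mean of $S$, minus $1/\eta$ times the KL divergence to the learner's trajectory law. A competitor can therefore gain only by moving probability toward trajectories with small $S$, and it pays for the move in KL divergence. When $S\ge0$, its net gain is at most $\frac\eta2\mathbb E^{\pi_t}S^2$. Least squares gives $0\le S\le2\sum_hb_{t,h}$. An exponential moment bound then replaces expected squared bonuses by observed ones.

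**Remark 5.6 (Comparison with the modular theorem).** Theorem 5.3 of [HWGW] assumes (4) with $G=O(\beta^2d+HT\zeta^2)$. It also assumes $\widetilde Q_{t,h}\ge Q_h^\star$ and two alignment inequalities, none of which we need. Their bonuses are at most $H$, so $M=H^3$ gives
$$
\mathrm{Reg}(T)=O\big(\eta H\beta^2d+\eta H^2T\zeta^2+\eta H^4\log(1/\delta')\big).
$$
The first two terms improve theirs by a factor $H$. The third also appears at the end of their proof, where it is absorbed into $\widetilde O$.

They state the conclusion on all of $\mathcal E$, but an exceptional event is necessary because $J$ averages over unvisited states. To see this, take $H=1$ and two equally likely contexts. Use exact scores and zero bonus at the first. At the second, use two actions with uniform reference policy, rewards $(0,0)$, scores $(1,0)$ and bonus $1$. The regret is always linear in $T$, yet all their hypotheses hold on the event that the second context never appears. In Theorem 5.1 and Corollary 5.5, the exceptional event is already counted in $\delta$.

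**Remark 5.7 (Comparison with the RL corollary).** With the parameters of [HWGW], Corollary 5.5(a) gives $\widetilde O(\eta HD+\eta H^2T\zeta^2)$. Their Corollary 5.4, read with $D$, gives $\widetilde O(\eta H^2D+\eta H^3T\zeta^2)$.

In terms of $d$, at $\zeta=0$ and with the smallest admissible parameters, our bound is $O(\eta H^3\Lambda d)$. Their argument, repaired by (2), gives a bound of order at least $\eta H^4\Lambda d$. We do not claim the printed rate $\widetilde O(\eta H^2d)$ for this case.

## 6 Conclusion

Expanding the value of every policy around the learner's own scores reduces KL regret to Bellman residuals in one step. The following parts of [HWGW] are no longer needed:

- the interpolation between Gibbs policies (their Lemmas B.2 and B.13);
- the optimism induction (in B.12);
- the passage from $Q$-gaps to residuals (B.17);
- the performance-difference identity relative to the optimal policy (B.18);
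- Freedman's inequality (B.7, B.20 and B.21);
- a separate proof for bandits.

We leave open whether variance-aware bonuses can lower the horizon dependence further.

## A Notation

| Symbol | Meaning |
|---|---|
| $\eta,\ \beta,\ \lambda,\ \zeta$ | Inverse KL weight, bonus scale, localization parameter, misspecification level |
| $z_{t,h}$ | State–action pair at stage $h$ of episode $t$ |
| $e_h,\ S$ | Bellman residual and its sum along a trajectory |
| $W,\ D$ | Width and its complexity |
| $U,\ d$ | Ratio and its complexity |
| $\mathcal F_t$ | History of the first $t$ episodes, excluding the next initial state |

## B Proofs

We use one concentration fact. Suppose $(Z_i)$ is adapted and $\mathbb E[e^{Z_i}\mid\mathcal F_{i-1}]\le1$. Then $\mathbb E\,e^{Z_1+\dots+Z_n}\le1$, so Markov's inequality gives
$$
\mathbb P(Z_1+\dots+Z_n>x)\le e^{-x}.
\tag{5}
$$

### B.1 The Regret Reduction

**Lemma B.1.** *Let $\pi$ be the Gibbs policy of bounded scores whose Bellman residuals $e_h$ are nonnegative, and let $S=\sum_he_h(z_h)$. Then every policy $\mu$ satisfies*
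$$
J(\mu)-J(\pi)\le\frac\eta2\,\mathbb E^\pi S^2 .
$$

*Proof.* We may assume $J(\mu)>-\infty$. The trajectory law of $\mu$ then has density $\ell=\prod_h\frac{d\mu_h}{d\pi_h}(a_h\mid s_h)$ with respect to that of $\pi$. By (1) and the definition of $e_h$,
$$
r_h(z_h)-\frac1\eta\log\frac{d\mu_h}{d\pi_{\mathrm{ref},h}}
=V_h(s_h)-P_hV_{h+1}(z_h)-e_h(z_h)-\frac1\eta\log\frac{d\mu_h}{d\pi_h}.
$$
Sum over $h$ and apply $\mathbb E^\mu$. The value terms telescope, leaving
$$
J(\mu)=\mathbb E_\rho V_1-\mathbb E^\mu\big[S+\eta^{-1}\log\ell\big].
$$
In particular $J(\pi)=\mathbb E_\rho V_1-\mathbb E^\pi S$. Subtracting,
$$
\eta\big(J(\mu)-J(\pi)\big)
=\mathbb E^\pi[\eta S]+\mathbb E^\mu\log\frac{e^{-\eta S}}{\ell}
\le\mathbb E^\pi\big[\eta S+e^{-\eta S}-1\big]
\le\frac{\eta^2}2\,\mathbb E^\pi S^2 .
$$
The first inequality uses $\log y\le y-1$ and $\mathbb E^\mu[e^{-\eta S}/\ell]\le\mathbb E^\pi e^{-\eta S}$. The second uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$. ∎

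**Proof of Theorem 5.4.** Let $Y_t=\sum_hb_{t,h}(z_{t,h})^2\in[0,M]$ and $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. On $\mathcal E$, Lemma B.1 and Cauchy–Schwarz give
$$
\sup_\mu J(\mu)-J(\pi_t)\le\frac\eta2\,\mathbb E^{\pi_t}\Big(2\sum_hb_{t,h}(z_h)\Big)^2\le2\eta H\,\bar Y_t .
$$
We may assume $M>0$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-Y_t/M}\mid\mathcal F_{t-1}]\le e^{-\bar Y_t/(2M)}$. So (5) applies to $Z_t=(\bar Y_t/2-Y_t)/M$. With probability at least $1-\delta'$,
$$
\sum_t\bar Y_t\le2\sum_tY_t+2M\log(1/\delta').
$$
Also $\sum_t\bar Y_t\le MT$ always, and $\sum_tY_t\le G$ on $\mathcal E$. The bound follows. ∎

### B.2 Guarantees for the Algorithm

**Proof of Corollary 5.5 and of Theorem 5.1 (the case $H=1$).** We verify (4) with probability at least $1-\delta/2$, and then apply Theorem 5.4 with $\delta'=\delta/2$.

*Step 1: the residuals.* For $V\in\mathcal V_{h+1}$, let $m_V=r_h+P_hV$, and fix $f_V\in\mathcal R_h$ nearest to $m_V$ in sup norm. For $f\in\mathcal R_h$, put
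$$
\Delta_i=(f-f_V)(z_{i,h}),\qquad \xi_i=r_{i,h}+V(s_{i,h+1})-m_V(z_{i,h}).
$$
Given the history through $a_{i,h}$, the variable $\xi_i$ is the reward noise plus a centered variable whose range has length at most $H-1$. By Hoeffding's lemma and Hölder's inequality, it is sub-Gaussian with parameter $1+(H-1)/2\le H$.

Hence (5) applies to $Z_i=(8\Delta_i\xi_i-\Delta_i^2)/(32H^2)$. Take $x=\Lambda$ and a union bound over $(t,h,V,f)$. With probability at least $1-\delta/2$, for all of these,
$$
2\sum_{i<t}\Delta_i\xi_i\le\frac14\sum_{i<t}\Delta_i^2+8H^2\Lambda .
$$
Call this event $\mathcal E$. On it, take $V=\widetilde V_{t,h+1}$ and $f=\widehat Q_{t,h}$, so that $\|f_V-m_V\|_\infty\le\zeta$ by Assumption 4.2.

The squared loss of $f$ is at most that of $f_V$. Expanding this inequality and using $2\zeta|\Delta_i|\le\Delta_i^2/4+4\zeta^2$ gives
$$
\sum_{i<t}\Delta_i^2
\le2\sum_{i<t}\Delta_i\xi_i+2\zeta\sum_{i<t}|\Delta_i|
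\le\frac12\sum_{i<t}\Delta_i^2+8H^2\Lambda+4T\zeta^2 .
$$
Thus $\|\widehat Q_{t,h}-f_V\|_t^2\le\lambda$, and so $|\widehat Q_{t,h}-f_V|\le W_{t,h}$ pointwise.

In both cases $W_{t,h}\le\beta u_{t,h}$; in case (b) this follows from (2). Since $\widehat Q_{t,h}$ and $m_V$ take values in $[0,B_h]$, we get $|\widehat Q_{t,h}-m_V|\le b_{t,h}$. Therefore $m_V\le\widetilde Q_{t,h}\le m_V+2b_{t,h}$, which is the first condition in (4).

*Step 2: the constants $G$ and $M$.* Let $\varepsilon_h$ be the sup-norm diameter of $\mathcal R_h$, and let $n=\min\{T,\lceil\log(2/\delta)\rceil\}$. Since $(n-1)H^2\le\lambda$, every pair is admissible in $W_{t,h}$ when $t\le n$. Constant sequences in the definition of $D$ then show that $n\sum_h\varepsilon_h^2\le D$.

In case (a), $b_{t,h}^2\le2\beta^2W_{t,h}^2+2\zeta^2$ and $W_{t,h}\le\varepsilon_h$. We may take
$$
G=2\beta^2D+2HT\zeta^2,\qquad M=2\beta^2\sum_h\varepsilon_h^2+2H\zeta^2 .
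$$
Then $nM\le G$, and Theorem 5.4 gives $\mathrm{Reg}(T)\le8\eta HG$.

In case (b), $\beta\ge H$ implies $b_{t,h}^2\le2\beta^2\min\{1,U_{t,h}^2\}+2\zeta^2$. Also $U_{t,h}^2\le\varepsilon_h^2/\lambda$. We may take
$$
G=2\beta^2d+2HT\zeta^2,\qquad M=\frac{2\beta^2}{\lambda}\sum_h\varepsilon_h^2+2H\zeta^2 .
$$
Then $nM\le2G$ by (2), and Theorem 5.4 gives $\mathrm{Reg}(T)\le12\eta HG$. ∎

### B.3 The Counterexample

The upper bounds do not depend on this subsection.

**Proof of Proposition 5.2.** There is one context. The actions are the $q^3$ polynomials of degree at most two over $\mathbb F_q$, and the reference policy is uniform.

Let $\phi_a\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $a$. Put $f_p(a)=\langle\phi_p,\phi_a\rangle$ and $\mathcal R=\{f_p\}_p$. Instance $p$ has the noiseless reward $\mathbf 1\{a=p\}$.

*Misspecification.* We have $f_p(p)=1$. Any $a\ne p$ agrees with $p$ in at most two points, and some $a$ agrees in exactly two. So $f_p$ has uniform error $2/q$ on instance $p$. Every other $f_{p'}$ has error $1$ at $p'$. Thus $\zeta=2/q$ on every instance.

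*Complexity.* Fix actions $a_1,\dots,a_T$, and put
$$
A_t=\tfrac12I+\sum_{i<t}\phi_{a_i}\phi_{a_i}^\top,\qquad v_t=\phi_{a_t}^\top A_t^{-1}\phi_{a_t}.
$$
For $\theta=\phi_p-\phi_{p'}$ we have $\|\theta\|^2\le2$. Hence $\lambda+\|f_p-f_{p'}\|_t^2\ge\theta^\top A_t\theta$ whenever $\lambda\ge1$, and Cauchy–Schwarz gives $U_{t,1}(a_t)^2\le v_t$.

Now use $\min\{1,v\}\le2\log(1+v)$, the identity $\det A_{t+1}=(1+v_t)\det A_t$, and the AM–GM inequality for eigenvalues:
$$
\sum_t\min\{1,v_t\}\le2\log\det(2A_{T+1})\le2q^2\log(1+2T/q^2)\le2q^2\log(1+q).
$$

*Regret.* On instance $p$, the point mass at $p$ has value $1-\eta^{-1}\log q^3=3/4$. Every policy satisfies $J(\pi)\le\pi(p)$.

Run the learner with all rewards equal to zero, and draw $p$ uniformly and independently of this run. The probability that $p$ is played is at most $T/q^3\le1/4$. By Markov's inequality, the probability that $\sum_t\pi_t(p)\ge1$ is also at most $1/4$.

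With probability at least $1/2$, neither event occurs. The run then coincides with the run on instance $p$ that uses the same internal randomness, and
$$
\mathrm{Reg}(T)\ge3T/4-1\ge T/2 .
$$
By averaging, some fixed $p$ has $\mathbb P(\mathrm{Reg}(T)\ge T/2)\ge1/2$. ∎
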